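# A general Bronshtein theorem for semialgebraic solution maps via Studniarski's derivatives

Claude

*Autonomous unpublished manuscript*

**Abstract:** For a continuous set-valued solution map with compact semialgebraic graph, we characterize Lipschitz dependence along all $C^\infty$ paths of feasible data by a bound involving Studniarski's derivatives of one sufficiently high order. Such dependence therefore always holds, with a uniform estimate, for data of some finite smoothness. The proof rests on an approximation theorem that needs no constraint qualification: a path with enough bounded derivatives that stays close to a compact semialgebraic set is $C^k$-close to a $C^\infty$ path inside the set. We also show that the critical Hölder exponent along smooth paths is determined by Nash families with two parameters, although these families do not decide the Lipschitz property.

**Keywords:** Studniarski's derivatives, Bronshtein's theorem, Aubin criterion, semialgebraic sets, sensitivity analysis, implicit function theorems

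## 1. Introduction

Degenerate inclusions are naturally studied with derivatives that scale the argument and the value differently. For a set-valued map $M$ and $y_0\in M(x_0)$, the derivative of order $m$ originating in Studniarski (1986) is

$$D^mM(x_0,y_0)(u):=\{v:\exists t_i\to0^+,\ \exists(u_i,v_i)\to(u,v),\ y_0+t_i^mv_i\in M(x_0+t_iu_i)\}.$$

Anh and Khanh (2014) developed its calculus and estimated derivatives of solution maps, often assuming calmness of the maps involved. We ask when Lipschitz behaviour of solutions follows merely from smoothness of the data and persistence of solvability.

Let $F:\mathbb R^d\to2^{\mathbb R^n}$, $H:=F^{-1}$ and $K:=\operatorname{dom}H$. For data $z(p)\in K$, put

$$S_z(p):=\{x:0\in F(x)-z(p)\}=H(z(p)).$$

An inclusion $0\in M(z(p),x)$ takes this form with $F(x)=\{a:0\in M(a,x)\}$.

The map $S_z$ may be Lipschitz for every smooth $z$ although $H$ is not. Glaeser (1963) found this for the square root. Bronshtein (1979) proved it for the roots of monic real-rooted polynomials of degree $r$, which are only $1/r$-Hölder functions of the coefficients. Parusiński and Rainer (2015, 2016) gave uniform bounds for $C^{r-1,1}$ coefficients and extended the theorem to orbit spaces of compact groups. Kurdyka and Paunescu (2008) treated analytic families. These results use the particular structure of $K$.

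The results for general maps concern regularity in the ambient metric. This is so for the Aubin criterion (Dontchev et al., 2006) and the Hölder estimates of Lee and Pham (2020) and Wang and Hu (2026). It is also so for the curve test of Boman (1967) on open sets and its extension to sets with cusps by Rainer (2021).

In this paper we treat all continuous $H$ with compact semialgebraic graph. Theorem 3.3 shows that three properties are equivalent:

- Lipschitz continuity along every $C^\infty$ path in $K$;
- a criterion in terms of $D^m$, for some sufficiently large $m$;
- a uniform Lipschitz estimate for data of some finite smoothness, with any number of parameters.

The required order cannot be read off from the Hölder exponent of $H$ (Example 3.2), and we obtain no effective bound for it. Theorem 4.1 reduces the critical Hölder exponent to Nash families with two parameters.

The main difficulty is to turn a path that is only approximately feasible into a smooth feasible one while controlling its derivatives. Theorem 2.3 does this for every compact semialgebraic set. Its closest predecessors are the theorems on power series and germs of Greenberg (1966), Artin (1969), Tougeron (1976) and Bosch (1981), and the approximation in the uniform norm of Fernando and Ghiloni (2019). We know of no earlier version with uniform control of derivatives along a whole path in an arbitrary such set.

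We use the maximum norm $|\cdot|$ on $\mathbb R^n$ and $\mathbb C^n$, and write $\operatorname{haus}$ for the Hausdorff distance. For a path $z$,

$$[z]_m:=\max_{1\le j\le m}\sup|z^{(j)}|,\qquad \|z\|_m:=\max_{0\le j\le m}\sup|z^{(j)}|.$$

A Nash map is an analytic semialgebraic map. We use freely the basic results in Bochnak et al. (1998): the Tarski–Seidenberg principle, semialgebraic choice, uniform finiteness in families, triangulation, Puiseux expansions and the Łojasiewicz inequality.

DEFINITION 1.1 A semialgebraic map has *complexity at most* $D$ if its graph is a Boolean combination of sign conditions on at most $D$ polynomials of degree at most $D$.

In fixed dimensions, the maps of complexity at most $D$ form a semialgebraic family.

## 2. Correction of approximately feasible paths

In this section $K\subset\mathbb R^n$ is any nonempty compact semialgebraic set, and all constants may depend on $K$. By the finiteness theorem, $K$ is a finite union of sets defined by nonstrict polynomial inequalities. We need five standard facts.

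**(S1)** There is a continuous semialgebraic retraction $\pi$ of a compact neighborhood of $K$ onto $K$. It is Hölder with some exponent $\theta\in(0,1]$. This follows from triangulation and the Łojasiewicz inequality.

**(S2)** There are an open semialgebraic set $\Omega\subset\mathbb R^{n'}$, a compact semialgebraic set $Q\subset\Omega$ and a Nash map $\varphi$ on $\Omega$ with $\varphi(\Omega)=\varphi(Q)=K$. Indeed, squared slack variables make $K$ a finite union of projections of compact algebraic sets. By Hironaka (1964) and induction on the dimension, each of these is covered by images of compact Nash manifolds. Take finitely many charts, adding dummy variables if necessary.

**(S3)** For all $r,D$ there is $q$ with the following property. If $c:[0,1]\to K$ is continuous and of complexity at most $D$, then there are $C^r$ paths $\mu_1,\dots,\mu_q:[0,1]\to Q$ of complexity at most $q$, with $[\mu_i]_r\le1$, such that the paths $\varphi\circ\mu_i$ lie in $c([0,1])$ and form a chain from $c(0)$ to $c(1)$. To see this, lift $c$ piecewise through a semialgebraic section of $\varphi|_Q$ and apply the Yomdin–Gromov parametrization lemma for curves (Gromov, 1987).

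**(S4)** For all $r,D$ there is $C$ such that each $g:[0,1]\to Q$ of complexity at most $D$ is Nash outside a set $Z\supset\{0,1\}$ of at most $C$ points, with $|g^{(j)}(s)|\le C\,d(s,Z)^{-j}$ for $j\le r$. Choose $Z$ so that the components of $g',\dots,g^{(r+1)}$ have constant signs between its points, and apply the mean value theorem inductively.

**(S5)** On $[0,1]$ one has the interpolation inequality $\|g\|_k\le C_k\|g\|_0^{1/2}\|g\|_{2k}^{1/2}$.

DEFINITION 2.1 Let $\mathcal N_D$ be the family of holomorphic maps $\psi:\{s\in\mathbb C:|s|<2\}\to\mathbb C^n$ that are semialgebraic of complexity at most $D$ and satisfy $\psi([-1,1])\subset K$ and $|\psi-\psi(0)|\le1$.

We first correct a path on a short interval. The use of ultraproducts for such a purpose is due to Becker et al. (1979). Step 3 below is the one-variable case of the Weierstrass–Newton argument of Artin (1969) and Bosch (1981).

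PROPOSITION 2.1 (local correction) *For every $N\in\mathbb N$ there is $m$ with the following property. Let $0<\rho\le1/m$, and let $z:[-\rho,\rho]\to\mathbb R^n$ be of class $C^m$, with $[z]_m\le1$ and $d(z(t),K)\le\rho^m$ for all $t$. Then some $\psi\in\mathcal N_m$ satisfies*

$$|\psi(s)-z(\rho s)|\le\rho^N\qquad(-1\le s\le1).$$

*Proof.* Suppose that, for some $N$, every $m$ admits a counterexample $(\rho_m,z_m)$.

*Step 1: a complete valued field.* Let $\mathbb R^*$ be the ultrapower of $\mathbb R$ along a nonprincipal ultrafilter on $\mathbb N$. The class $\rho$ of $(\rho_m)$ is a positive infinitesimal. Consider the convex valuation ring and its maximal ideal

$$V=\{x:|x|\le\rho^{-j}\text{ for some }j\in\mathbb N\},\qquad \mathfrak m=\{x:|x|\le\rho^j\text{ for all }j\in\mathbb N\}.$$

Let $\mathbb F$ be a maximal subfield of $V$ containing $\mathbb R(\rho)$. By convexity, the elements of $\mathbb R^*$ algebraic over $\mathbb F$ lie in $V$, so $\mathbb F$ is real closed. An element of $V$ outside $\mathbb F+\mathfrak m$ would have a residue transcendental over $\mathbb F$, and could be adjoined to $\mathbb F$. Hence $V=\mathbb F\oplus\mathfrak m$. The projection $x\mapsto\bar x$ onto $\mathbb F$ is a ring homomorphism preserving nonstrict inequalities.

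The formula

$$|x|_*:=\inf\{2^{-r}:r\in\mathbb Q,\ |x|\le\rho^r\}$$

defines a non-Archimedean absolute value on $\mathbb F$ and on $\mathbb F[\sqrt{-1}]$, with the same topology as $|\cdot|$. Both fields are complete, because a nested sequence of closed intervals in $\mathbb R^*$ has a common point. This is the field of Lightstone and Robinson (1975).

Let $T$ be the Tate algebra of series $\sum c_js^j$ with $c_j\in\mathbb F$ and $|c_j|_*\to0$, normed by $\max|c_j|_*$. Call a nonzero constant multiple of a monic polynomial of norm one a *Weierstrass polynomial*. We use two facts from Bosch et al. (1984, Section 5.2):

- Every nonzero element of $T$ equals $Wu$, where $W$ is a Weierstrass polynomial and $|u-1|_*<1$.
- Division with remainder by a Weierstrass polynomial exists and is unique in $T$. In particular, it agrees with Euclidean division on $\mathbb F[s]$.

*Step 2: an exactly feasible series.* Let $a_j$ be the class of $(z_m^{(j)}(0)/j!)_{m\ge j}$. These vectors are bounded, so

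$$y(s):=\sum_{j\ge0}\bar a_j\rho^js^j\in T^n.$$

Let $s\in\mathbb F$, $|s|\le1$, be the class of a sequence $(s_m)$ in $[-1,1]$, and let $b$ be the class of $(z_m(\rho_ms_m))$. Taylor's formula gives $|b-\sum_{j<J}a_j\rho^js^j|\le\rho^J$ for every $J$. Thus $\bar b=y(s)$.

Moreover, $b$ is congruent modulo $\mathfrak m$ to a point of $K(\mathbb R^*)$, where $K(\cdot)$ denotes the set defined by the same inequalities over another field. These inequalities are nonstrict, so

$$y(s)\in K(\mathbb F)\qquad(s\in\mathbb F,\ |s|\le1).\tag{2.1}$$

Let $g_1,\dots,g_l$ be the polynomials describing $K$. Write

$$g_i(y)=W_iu_i,\qquad W_i\in\mathbb F[s],\quad u_i\in T,\quad|u_i-1|_*<1,\tag{2.2}$$

with $W_i=0$ and $u_i=1$ if $g_i(y)=0$. Put $Y=(y,u_1,\dots,u_l)$.

*Step 3: semialgebraic approximation.* We claim that arbitrarily close to $Y$ there is $\tilde Y\in T^{n+l}$ which satisfies every polynomial relation of $Y$ over $\mathbb F[s]$ and is semialgebraic on $\Delta=\{s\in\mathbb F[\sqrt{-1}]:|s|<2\}$.

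Choose a transcendence basis $x$ of $\mathbb F(s)(Y)$ over $\mathbb F(s)$ among the components of $Y$. Choose a primitive element $w$ over $\mathbb F(s,x)$ that is an $\mathbb F$-linear combination of these components. The polynomial relations among $s,x,w$ are generated by one irreducible polynomial $G$, and $G_w(s,x,w)\ne0$. Also,

$$Y=A(s,x,w)/B(s,x)$$

for a polynomial vector $A$ and a nonzero polynomial $B$. Whenever $G(s,\tilde x,\tilde w)=0$ and $B(s,\tilde x)\ne0$ in $T$, substitution defines a homomorphism from $\mathbb F[s,x,w,1/B]$ to the fraction field of $T$. Hence

$$\tilde Y:=A(s,\tilde x,\tilde w)/B(s,\tilde x)$$

satisfies all the relations of $Y$.

Take Weierstrass factorizations $G_w(s,x,w)=W_0u_0$ and $B(s,x)=W_Bu_B$, and put $W=W_0W_B$. Divide the components of $(x,w)$ by $W^3$ and truncate the quotients. This gives polynomials $\tilde x,w_1$ in $s$ with

$$(\tilde x,w_1)=(x,w)+W^3o(1),$$

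where $o(1)$ tends to zero in $T$ as the truncation order increases. Taylor expansion gives

$$\Theta(s,v):=\frac{G(s,\tilde x,w_1+W^2v)}{W_0W^2}=c_0+c_1v+c_2v^2+\cdots,$$

with $c_0=o(1)$, $c_1=u_0+o(1)$ and all other coefficients bounded in $T$. By uniqueness of division, $\Theta\in\mathbb F[s,v]$.

Fix a large $J$. For all sufficiently high truncation orders, $v\mapsto v-\Theta(s,v)$ is a contraction of the ball $|v|_*\le2^{-J}$ in $T$. Its fixed point satisfies $|v|_*\le|c_0|_*<2^{-J}$. Put $\tilde w=w_1+W^2v$. Then $G(s,\tilde x,\tilde w)=0$ and $(\tilde x,\tilde w)=(x,w)+W\,o(1)$. Since $B(s,x)$ divides $W$ in $T$,

$$B(s,\tilde x)=B(s,x)(1+o(1)),\qquad A(s,\tilde x,\tilde w)=B(s,x)(Y+o(1)).$$

Thus $\tilde Y\in T^{n+l}$ and $\tilde Y=Y+o(1)$.

The contraction estimate also holds at each fixed $s\in\Delta$. So $v(s)$ is the only root of $\Theta(s,\cdot)$ of modulus at most $\rho^J$, and $v$ is semialgebraic on $\Delta$. The formula $A/B$ describes $\tilde Y$ outside finitely many points, and the claim follows.

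*Step 4: return to $\mathbb R$.* Choose $\tilde Y=(\psi,\tilde u_1,\dots,\tilde u_l)$ with $|\tilde Y-Y|_*\le2^{-N-1}$. For $s\in\mathbb F$ with $|s|\le1$, both $u_i(s)$ and $\tilde u_i(s)$ are positive. Since (2.2) is preserved, $g_i(\psi(s))$ and $g_i(y(s))$ have the same sign. By (2.1), $\psi(s)\in K(\mathbb F)$.

On $\Delta$, the power series $\psi$ is complex differentiable and satisfies

$$|\psi(s)-\psi(0)|\le1,\qquad\Big|\psi(s)-\sum_{j\le N}\bar a_j\rho^js^j\Big|\le\rho^N/4.$$

All these are first-order properties of a semialgebraic map of some complexity $D$. By the Tarski–Seidenberg principle they persist over $\mathbb R^*$. There we may replace $\bar a_j$ by $a_j$ and $\rho^N/4$ by $\rho^N/2$.

By Łoś's theorem, for infinitely many $m$ some $\psi_m\in\mathcal N_D$ is within $\rho_m^N/2$ of the Taylor polynomial of degree $N$ of $z_m(\rho_ms)$. The Taylor remainder on $[-1,1]$ is at most $\rho_m^{N+1}$. For large $m$ this contradicts the choice of $(\rho_m,z_m)$. ■

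Corrections on overlapping intervals may lie in different strata of $K$. The next result joins them. What matters is that its exponent does not depend on the complexity.

PROPOSITION 2.2 (gluing) *For all $k,D\ge1$ there is $C$ with the following property. Let $0<\sigma\le1/C$. Let $\psi_0,\psi_1:[0,1]\to K$ be $C^\infty$ paths of complexity at most $D$, with $[\psi_i]_{2k}\le D$ and $\|\psi_0-\psi_1\|_0\le\sigma$. Then there is a $C^\infty$ path $\zeta:[0,1]\to K$, equal to $\psi_0$ near $0$ and to $\psi_1$ near $1$, such that*

$$\|\zeta-\psi_0\|_k\le C\sigma^{\theta/4}.$$

*Proof.* Put $r=8k$ and $E=\lceil\sigma^{-\theta/r}\rceil$. Implied constants depend only on $K,k,D$.

For each $s$, the path $u\mapsto\pi((1-u)\psi_0(s)+u\psi_1(s))$ joins $\psi_0(s)$ to $\psi_1(s)$ in $K$ and stays within $O(\sigma^\theta)$ of $\psi_0(s)$. Apply (S3) to it. By semialgebraic choice, the resulting paths $\mu_1(s,\cdot),\dots,\mu_q(s,\cdot)$ can be taken to have bounded complexity jointly in both variables.

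Divide the domain of each $\mu_i(s,\cdot)$ into $E$ equal intervals. On each, replace $\mu_i(s,\cdot)$ by its Lagrange interpolant at $r$ equally spaced nodes, including both ends. The error is at most $E^{-r}\le\sigma^\theta$. After rescaling these intervals to $[0,1]$, we have $qE$ polynomial arcs

$$\nu_l(s,v)=\sum_{h=1}^r\lambda_h(v)c_{lh}(s).$$

Here the $\lambda_h$ are fixed polynomials, and the node values $c_{lh}:[0,1]\to Q$ have complexity bounded independently of $E$. For small $\sigma$, the arcs lie in a fixed compact subset of $\Omega$, and

$$|\varphi(\nu_l(s,v))-\psi_0(s)|=O(\sigma^\theta),\qquad\varphi(\nu_l(s,1))=\varphi(\nu_{l+1}(s,0)).\tag{2.3}$$

The chain of their images starts at $\psi_0(s)$ and ends at $\psi_1(s)$.

Apply (S4) to all the $c_{lh}$. There are $O(E)$ exceptional points in total. Let $J$ be the middle third of the longest complementary interval. Then $|J|^{-1}=O(E)$, all $c_{lh}$ are Nash near $J$, and $c_{lh}^{(j)}=O(E^j)$ on $J$ for $j\le2k$.

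Divide $J$ into $qE$ equal intervals $J_l$. Fix a smooth $\chi:[0,1]\to[0,1]$ equal to $0$ near $0$ and to $1$ near $1$, and let $\chi_l$ be its rescaling to $J_l$. Define

$$\zeta(s)=\varphi\big(\nu_l(s,\chi_l(s))\big)\qquad(s\in J_l).$$

Put $\zeta=\psi_0$ to the left of $J$ and $\zeta=\psi_1$ to its right. By (2.3), $\zeta$ coincides with a single smooth function near each junction. Hence it is a $C^\infty$ path in $K$.

We have $\|\zeta-\psi_0\|_0=O(\sigma^\theta)$. Since $|J_l|^{-1}=O(E^2)$, we also have $\|\zeta-\psi_0\|_{2k}=O(E^{4k})$. By (S5),

$$\|\zeta-\psi_0\|_k=O(\sigma^{\theta/2}E^{2k})=O(\sigma^{\theta/4}).\qquad■$$

THEOREM 2.3 (smooth correction) *Let $K\subset\mathbb R^n$ be nonempty, compact and semialgebraic, and let $k\ge1$. There are $m\in\mathbb N$ and $\eta_0\in(0,1)$ with the following property. Let $I$ be a compact interval of length at least one, and let $\eta:I\to(0,\eta_0]$ be $1$-Lipschitz. If $z:I\to\mathbb R^n$ is of class $C^m$ and*

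$$[z]_m\le1,\qquad d(z(t),K)\le\eta(t)^m\quad(t\in I),$$

*then there is a $C^\infty$ path $\zeta:I\to K$ with*

$$|\zeta^{(j)}(t)-z^{(j)}(t)|\le\eta(t)^k\qquad(t\in I,\ 0\le j\le k).$$

*Proof.* Choose $N$ with $N\theta/4\ge2k+1$. Let $m'$ be given by Proposition 2.1, and take any $m\ge\max(m'+1,2k)$.

Divide $I$ into consecutive intervals $I_1,\dots,I_l$ whose measures with respect to $dt/\eta(t)$ lie between $1/8$ and $1/4$. On $U_i=I_i\cup I_{i+1}$, the function $\log\eta$ varies by at most $1/2$. So the half-length $\rho_i$ of $U_i$ satisfies $\eta/16\le\rho_i\le\eta/2$ there.

For small $\eta_0$ we have $\rho_i\le1/m'$ and $\eta^m\le\rho_i^{m'}$ on $U_i$. Proposition 2.1 then gives Nash paths $\psi_i:U_i\to K$ with $|\psi_i-z|\le\rho_i^N$.

Rescale $I_i$ to $[0,1]$, and let $\eta_i=\max_{I_i}\eta$. The paths $\psi_{i-1},\psi_i$, where defined, have bounded complexity. By Cauchy's estimates, their derivatives up to order $2k$ are bounded. By (S5), they are within $O(\eta_i^{N/2})$ of $z$ in the $C^k$ norm.

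For $1<i<l$, join $\psi_{i-1}$ to $\psi_i$ on $I_i$ by Proposition 2.2 with $\sigma=2\eta_i^N$. Use $\psi_1$ on $I_1$ and $\psi_{l-1}$ on $I_l$. The resulting path $\zeta$ is $C^\infty$ and lies in $K$. In the original variable,

$$|\zeta^{(j)}(t)-z^{(j)}(t)|\le C\eta(t)^{N\theta/4-j}\le C\eta(t)^{k+1}\qquad(j\le k),$$

where $C$ depends only on $K$ and $k$. It remains to take $\eta_0\le1/C$. ■

## 3. Studniarski's derivatives and Lipschitz dependence

In this section and in Section 4.1 we assume

$$(*)\qquad\operatorname{gr}F\text{ is nonempty, compact and semialgebraic, and }H\text{ is Hausdorff continuous on }K.$$

By the Łojasiewicz inequality, there are $m_0\in\mathbb N$ and $\kappa>0$ such that

$$\operatorname{haus}(H(a),H(b))\le\kappa|a-b|^{1/m_0}\qquad(a,b\in K).\tag{3.1}$$

For a polynomial path $P$, put $M_P(t,x):=F(x)-P(t)$. First-order sensitivity is described exactly by a higher-order derivative of $M_P$.

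PROPOSITION 3.1 (implicit formula) *Let $m\ge m_0$. Let $z$ be any map from a neighborhood of $0\in\mathbb R$ into $K$ with $z(0)=P(0)$ and $z(t)-P(t)=o(|t|^m)$. Then, for $x\in H(z(0))$ and $u\in\mathbb R$,*

$$D^1S_z(0,x)(u)=\{v:0\in D^mM_P((0,x),0)(u,v)\}.$$

*Proof.* Let $t_i\to0^+$ and $(u_i,v_i)\to(u,v)$. If $x+t_iv_i\in S_z(t_iu_i)$, then $M_P(t_iu_i,x+t_iv_i)$ contains $z(t_iu_i)-P(t_iu_i)=o(t_i^m)$. This proves one inclusion.

Conversely, suppose that $M_P(t_iu_i,x+t_iv_i)$ contains a vector of size $o(t_i^m)$. Then $x+t_iv_i\in H(a_i)$ for some $a_i\in K$ with $a_i-z(t_iu_i)=o(t_i^m)$. By (3.1), $d(x+t_iv_i,S_z(t_iu_i))=o(t_i)$. Hence $v\in D^1S_z(0,x)(u)$. ■

DEFINITION 3.1 Let $\mathcal P_m$ be the set of polynomial paths $P$ of degree at most $m$ such that

$$|P^{(j)}(0)|\le1\quad(1\le j\le m),\qquad d(P(t),K)\le|t|^{m+1}\quad(|t|\le1).$$

With $\inf\emptyset=+\infty$, put

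$$L_m:=\sup_{P\in\mathcal P_m}\ \sup_{x\in H(P(0))}\ \inf\{|v|:0\in D^mM_P((0,x),0)(1,v)\}.$$

The next proof adapts the concatenation method of Boman (1967) to singular sets; see also Kriegl and Michor (1997).

PROPOSITION 3.2 (uniform boundedness) *Let $0<\beta\le1$. Suppose that $S_z$ is locally $\beta$-Hölder for every $C^\infty$ path $z:\mathbb R\to K$. Then there are $k$ and $L$ such that*

$$\operatorname{haus}(S_\zeta(t),S_\zeta(0))\le L|t|^\beta\qquad(|t|\le1)$$

*for all $C^\infty$ paths $\zeta:[-1,1]\to K$ with $[\zeta]_k\le1$.*

*Proof.* Suppose not, and put $\varepsilon_k=2^{-k^2}$. For each $k$, the Hölder quotients in question are unbounded. Since $H$ is bounded, large quotients occur only at small $|t|$. Replacing a suitable $\zeta(t)$ by $\zeta(\pm\varepsilon_kt)$, we get smooth paths $\zeta_k:[-1,1]\to K$ and $t_k\in(0,1/4]$ with

$$[\zeta_k]_k\le\varepsilon_k,\qquad\operatorname{haus}(S_{\zeta_k}(t_k),S_{\zeta_k}(0))\ge kt_k^\beta.\tag{3.2}$$

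Choose $\mu_k\in Q$ with $\varphi(\mu_k)=\zeta_k(0)$. Passing to a subsequence and renumbering preserves (3.2). So we may assume that $|\mu_k-\mu|\le\varepsilon_k$ for some $\mu\in Q$, and that all $\mu_k$ lie in a closed ball contained in $\Omega$.

Fix a smooth $b:[0,1]\to[-1,1]$ that vanishes near both ends and equals $s-1/2$ on $[1/2,3/4]$. With $\chi$ as in Proposition 2.2, run successively through the two paths

$$\zeta_k(b(s)),\qquad\varphi\big(\mu_k+\chi(s)(\mu_{k+1}-\mu_k)\big)\qquad(0\le s\le1).$$

Rescale their concatenation to $[-2^{1-k},-2^{-k}]$. Together these pieces define $z:[-1,0)\to K$. On the $k$th piece,

$$|z^{(j)}|\le C_j2^{(k+1)j-k^2}\qquad(1\le j\le k).$$

Thus $z(t)\to\varphi(\mu)$ and all derivatives tend to zero as $t\to0^-$. Extended by constants, $z$ is a $C^\infty$ path in $K$. By (3.2), $S_z$ is not $\beta$-Hölder near $0$, a contradiction. ■

THEOREM 3.3 (general Bronshtein theorem) *Under $(*)$, the following statements are equivalent.*

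(i) *$S_z$ is locally Lipschitz for every $C^\infty$ path $z:\mathbb R\to K$.*

(ii) *$L_m<+\infty$ for some $m\ge m_0$.*

(iii) *There are $m$ and $L$ with the following property. Let $z$ be a $C^{m+1}$ map from the ball $\|p\|<4$ of a normed space into $K$, whose derivatives of orders $1,\dots,m+1$ have norm at most one. Then*

$$\operatorname{haus}(S_z(p),S_z(p'))\le L\|p-p'\|\qquad(\|p\|,\|p'\|\le1).$$

*In* (iii) *one can take any $m$ satisfying* (ii)*, with $L=L_m$.*

*Proof.* (i)⇒(ii). Take $k,L$ from Proposition 3.2 with $\beta=1$; we may assume $k\ge m_0$. Take $m\ge m_0$ and $\eta_0$ from Theorem 2.3, and put $c=\min(\eta_0/2,1/6)$.

Let $P\in\mathcal P_m$ and $0<\ell<1$. On $[-1,1]$, set

$$z(t)=P(ct),\qquad\eta(t)=c(|t|+\ell).$$

Then $[z]_m\le3c\le1/2$ and $d(z(t),K)\le|ct|^{m+1}\le\eta(t)^m$. Theorem 2.3 gives a $C^\infty$ path $\zeta$ in $K$ with $[\zeta]_k\le1$ and $|\zeta-z|\le\eta^k$.

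Let $a(t)$ be a point of $K$ nearest to $P(t)$. Then $a(0)=P(0)$, and

$$|\zeta(0)-a(0)|\le\ell^{m_0},\qquad|\zeta(\ell)-a(c\ell)|\le(2c\ell)^k+(c\ell)^{m+1}\le\ell^{m_0}.$$

By (3.1) and Proposition 3.2,

$$\operatorname{haus}(S_a(c\ell),S_a(0))\le(L+2\kappa)\ell.$$

The path $a$ does not depend on $\ell$. Letting $\ell\to0^+$, we find for each $x\in H(P(0))$ a vector $v\in D^1S_a(0,x)(1)$ with $|v|\le(L+2\kappa)/c$. Proposition 3.1, applied to $a$, gives $L_m\le(L+2\kappa)/c$.

(ii)⇒(iii). Restrict $z$ to the line through $p$ and $p'$, parametrized with unit speed from their midpoint. It suffices to treat $z:[-2,2]\to K$ with $[z]_{m+1}\le1$ and to prove the estimate on $[-1,1]$.

Let $L'>L_m$. For $t\in[-1,1]$, the Taylor polynomial of degree $m$ of $z(t+\cdot)$ belongs to $\mathcal P_m$. By Proposition 3.1, for every $x\in S_z(t)$,

$$D^1S_z(t,x)(1)\text{ contains a vector }v\text{ with }|v|<L'.\tag{3.3}$$

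We finish by the usual argument for the Aubin criterion. Fix $-1\le t_0<t_1\le1$ and $x_0\in S_z(t_0)$. The set

$$\{(t,x)\in\operatorname{gr}S_z:t_0\le t\le t_1,\ |x-x_0|\le L'(t-t_0)\}$$

is nonempty and compact. Take a point in it with maximal $t$. If $t<t_1$, then (3.3) produces a point of the set with larger $t$. Hence $t=t_1$ and $d(x_0,S_z(t_1))\le L'(t_1-t_0)$. Reversing time and letting $L'\to L_m$ gives the assertion.

(iii)⇒(i). Near any point, a $C^\infty$ path satisfies the bounds in (iii) after an affine change of its parameter. ■

For data with rational coefficients and fixed $m$, the condition $L_m<+\infty$ is a first-order statement over $\mathbb R$ and can be decided by quantifier elimination. Thus property (i), which concerns all smooth paths, has a finite algebraic certificate whenever it holds.

EXAMPLE 3.1 (Glaeser's case) Let $F(x)=\{x^2\}$ on $[-1,1]$, so that $K=[0,1]$ and $m_0=2$. Let $P=p_0+p_1t+p_2t^2\in\mathcal P_2$. Then $p_0+p_1t+\frac32t^2\ge0$ on $[-1,1]$, and $t=-p_1/3$ gives $p_1^2\le6p_0$.

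If $x^2=p_0>0$, the vector $v=p_1/(2x)$ is admissible in Definition 3.1. If $p_0=0$, then $p_1=0$, $0\le p_2\le1/2$, and $v=\sqrt{p_2}$ is admissible. Hence $L_2\le\sqrt6/2$.

EXAMPLE 3.2 (the order is not bounded in terms of $m_0$) For $j\ge1$, let

$$K=\{(a,|a|^{2j+1}):|a|\le1\},\qquad H(a,b)=\{|a|^{1/2}\}.$$

Here $m_0=2$, and the solution is not Lipschitz along the $C^{2j}$ path $(t,|t|^{2j+1})$.

Nevertheless, (i) holds. Otherwise there are a smooth path $(a,b)$ in $K$ and a bounded sequence $t_i$ with $a(t_i)a'(t_i)\ne0$ and

$$\delta_i:=a(t_i)/a'(t_i)=o(|a(t_i)|^{1/2}).$$

Then $a(t_i+\delta_is)/a(t_i)\to1+s$ locally uniformly. Hence $b(t_i+\delta_is)/b(t_i)\to|1+s|^{2j+1}$. The derivatives of order $4j+2$ of the latter functions tend to zero locally uniformly, so their limit must be a polynomial. This is a contradiction.

## 4. Applications

### 4.1. Hölder exponents of solution maps

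Except for attainment of the critical exponent, smooth data behave no worse than Nash data with two parameters.

THEOREM 4.1 *Assume $(*)$ and let $0<\gamma\le1$. The following statements are equivalent.*

(i) *For every $\beta\in(0,\gamma)$ and every $C^\infty$ path $z:\mathbb R\to K$, the map $S_z$ is locally $\beta$-Hölder.*

(ii) *For every $\beta\in(0,\gamma)$ and every Nash germ $\Psi:(\mathbb R^2,0)\to K$, the map $S_\Psi$ is $\beta$-Hölder near $0$.*

(iii) *For every $\beta\in(0,\gamma)$ there are $m,L$ such that, for all $C^m$ paths $z:[-2,2]\to K$ with $[z]_m\le1$, the map $S_z$ is $\beta$-Hölder on $[-1,1]$ with constant $L$.*

*Proof.* Rescaling shows that (iii) implies (i). Proposition 3.2, applied to the restrictions of $\Psi$ to short segments, shows that (i) implies (ii).

Assume (ii), and fix $0<\beta<\beta'<\gamma$. We first prove that, for every $D$,

$$\omega(e):=\sup_{\psi\in\mathcal N_D}\operatorname{haus}(S_\psi(e),S_\psi(0))\le C_De^{\beta'}\qquad(0<e\le1).\tag{4.1}$$

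Choose $\psi_e\in\mathcal N_D$, semialgebraically in $e$, attaining at least half of this supremum. Let $f_e$ be a component of $\psi_e$. It satisfies $G(e,s,f_e(s))=0$ for some nonzero square-free polynomial $G$. Its Taylor coefficients $b_j(e)$ at $s=0$ are semialgebraic in $e$ and bounded. So their germs at $0^+$ are Puiseux series with nonnegative exponents.

The formal series $\hat f=\sum b_j(e)s^j$ is a root of $G$. The automorphism $e^r\mapsto\exp(2\pi\sqrt{-1}\,r)e^r$ of the complex Puiseux field permutes the finitely many such roots. Its $q$th power therefore fixes $\hat f$ for some $q\ge1$. It follows that $\hat f(e^q,s)\in\mathbb R[[e,s]]$. Being algebraic, this series is the Taylor series of a Nash germ $\Phi(e,s)$.

For each $J$ and all sufficiently small $e>0$, the germs $\Phi(e,\cdot)$ and $f_{e^q}$ have the same $J$-jet. Both are roots of $G(e^q,s,\cdot)$. Apart from finitely many $e$, the orders in $s$ of the leading coefficient and the discriminant of this polynomial are constant and finite. They bound the order of contact of two distinct roots. Taking $J$ above this bound gives $\Phi(e,\cdot)=f_{e^q}$ for all small $e>0$.

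Choose one $q$ for all components. Then $\Psi(e,s)=\psi_{e^{2q}}(s)$ extends to a Nash germ at $(0,0)$, with values in $K$ because $K$ is closed. Applying (ii) at the points $(e,e^{2q})$ and $(e,0)$ proves (4.1) for small arguments. Boundedness of $H$ covers the others.

Now choose $N$ with $N(1-\beta/\beta')\ge m_0$, and take $m$ from Proposition 2.1. Let $z$ be as in (iii), let $t\in[-1,1]$, and let $\ell>0$ be so small that $\rho:=\ell^{1-\beta/\beta'}\le1/m$. There is $\psi\in\mathcal N_m$ with $|\psi(s)-z(t+\rho s)|\le\rho^N$ on $[-1,1]$. By (3.1) and (4.1),

$$\operatorname{haus}(S_z(t+\ell),S_z(t))\le2\kappa\rho^{N/m_0}+C_m(\ell/\rho)^{\beta'}\le(2\kappa+C_m)\ell^\beta.$$

Larger $\ell$ are covered by boundedness of $H$. ■

EXAMPLE 4.1 (one parameter is not enough) Let $K=[-1,1]^2$, $j\ge1$, and

$$H(a,b)=\{\min(|a|/|b|^j,|b|)\}\quad(b\ne0),\qquad H(a,0)=\{0\}.$$

Along an analytic arc, the solution coincides on each side of any point with a bounded meromorphic function. Hence it is locally Lipschitz. However, the points $(b^{j+1},b)$ and $(0,b)$ show that its Hölder exponent along the identity map of the square is at most $1/(j+1)$.

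EXAMPLE 4.2 (analytic data do not decide the Lipschitz property) Let

$$K=\{(a,b,w):a^4+b^4=w^4,\ 0\le w\le1\},\qquad H(a,b,w)=\{\min(|a|/w,w)\},$$

with $H(0)=\{0\}$. Condition $(*)$ holds.

Consider an analytic germ $(a,b,w)$ into $K$, in any number of variables, with $w\not\equiv0$. Its complexification defines a meromorphic map to the projective Fermat quartic. A meromorphic map from a complex manifold to a compact Riemann surface of positive genus is holomorphic. The real points of the quartic lie in the affine chart $w\ne0$, so $a/w$ is analytic. Thus the solution is locally Lipschitz for all analytic data. By Theorem 4.1, it is locally Hölder of every exponent below one along smooth paths.

Now let $u=(u_1,u_2)$ be a regular periodic parametrization of the curve $a^4+b^4=1$. The path

$$z(t)=\exp(-1/t^2)\,(u(1/t),1),\qquad z(0)=0,$$

is $C^\infty$. At the zeros $t_i\to0$ of $u_1(1/t)$, the one-sided slopes of $S_z$ have size comparable to $t_i^{-2}$. So $S_z$ is not Lipschitz near $0$, and $L_m=+\infty$ for all $m\ge m_0$.

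The genus matters here. If the quartic is replaced by the conic $a^2+b^2=w^2$, the Nash family $(2es,e^2-s^2,e^2+s^2)$ is feasible. Comparing $s=0$ with $s=e^3$ shows that the critical exponent is then at most $2/3$.

### 4.2. An implicit function theorem without regularity

Theorem 2.3 also produces exact solution paths of inclusions with a scalar parameter. Neither metric regularity nor continuity of the solution map is assumed.

THEOREM 4.2 *Let $M:\mathbb R\times\mathbb R^d\to2^{\mathbb R^n}$ have compact semialgebraic graph, and let $k\ge1$. There are $m\in\mathbb N$ and $C,\vartheta,\varepsilon_0>0$ with the following property. Let $0<\varepsilon\le\varepsilon_0$, and let $x:[-2,2]\to\mathbb R^d$ be of class $C^m$ with*

$$[x]_m\le1,\qquad d(0,M(t,x(t)))\le\varepsilon\quad(|t|\le2).$$

*Then there is a $C^\infty$ path $\tilde x$ on $[-1,1]$ such that, on this interval,*

$$0\in M(t,\tilde x(t)),\qquad\|\tilde x-x\|_k\le C\varepsilon^\vartheta.$$

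*Proof.* Put $K=M^{-1}(0)$. If $K$ is empty, compactness makes the hypothesis impossible for small $\varepsilon_0$. Otherwise, the Łojasiewicz inequality on $\operatorname{gr}M$ gives $C_1,\alpha>0$ such that $d((t,x),K)\le C_1|y|^\alpha$ whenever $y\in M(t,x)$.

Take $m>k$ from Theorem 2.3, and apply that theorem to $(t,x(t))$ with the constant $\eta=(C_1\varepsilon^\alpha)^{1/m}$. We obtain a smooth path $(\tau,\xi)$ in $K$ within $\eta$ of $(t,x(t))$ in the $C^k$ norm. For small $\varepsilon_0$, the function $\tau$ is a diffeomorphism onto an interval containing $[-1,1]$, and its inverse is within $O(\eta)$ of the identity in the $C^k$ norm.

Put $\tilde x=\xi\circ\tau^{-1}$. Then $(t,\tilde x(t))\in K$. Since $[x]_{k+1}\le1$, the chain rule gives $\|\tilde x-x\|_k=O(\eta)$. This is the assertion with $\vartheta=\alpha/m$. ■
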